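# Learning in Games with Lossy Feedback: A Short Proof of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit multi-agent learning in variationally stable games when gradient feedback is lost at random. Zhou, Mertikopoulos, Athey, Bambos, Glynn and Ye proved that reweighted online gradient descent (ROGD) converges almost surely to the set of Nash equilibria, however the losses are correlated across agents. We give a short, self-contained proof of their theorem. It uses the definition of a nearest point, one expectation, and the triangle inequality up to the next visit to a neighborhood of the equilibria. It needs no martingale convergence theorem and no lemma on slowly varying sequences, and it removes the assumption that the gradients are Lipschitz. We also show that the usual alternative, which drives an energy function to zero, cannot prove the theorem in full. Finally, we extend the argument to unbounded noise and estimated loss probabilities.

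## 1 Introduction

In multi-agent online learning, several agents play an unknown game repeatedly, and each adjusts its action using only its own feedback. A standard rule is online gradient descent (OGD) with lazy projection [11, 17]. The agent accumulates its reward gradients in a score vector and plays the feasible action closest to that score. If agents lose their gradients at different rates, the joint update is biased. ROGD [15] removes the bias by dividing each received gradient by the probability of receiving it.

The main theorem of [15] says that, in a variationally stable game, the actual sequence of play under ROGD approaches the Nash set with probability one. The difficulty comes from the lazy projection. The scores may drift arbitrarily far from the action set, so the natural energy is a function of the scores, whereas the conclusion concerns the actions. This raises a natural question: how much work is needed to pass from one to the other?

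### 1.1 Related Work

Three lines of work bear on this question.

**First**, the original proof [15] derives an energy inequality from the envelope theorem and deduces that a weighted sum of expected "gaps" is finite. It then uses Lipschitz continuity to bound the difference between successive gaps. A quoted lemma on slowly varying random sequences shows that the gaps vanish (see [1, 8] for lemmas of this type). A last step converts small gaps into small distances.

**Second**, one can try to show that the energy itself tends to zero. Mertikopoulos and Zhou [9], who introduced variational stability, take this approach. The shortest version we know is that of Zhou, Mertikopoulos, Bambos, Boyd and Glynn [16], written for stochastic optimization with general regularizers. It combines a martingale law of large numbers, Doob's theorem and Gladyshev's lemma. It also assumes *reciprocity*: the energy must vanish whenever the actions converge to its base point. The Euclidean regularizer is listed in [16] as satisfying this assumption, but the assumption fails on a disc, even along an ROGD trajectory (Proposition 4.4). Other almost sure results assume more structure, such as quadratic growth [4], strict monotonicity [7] or co-coercivity [3].

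**Third**, both of our tools have classical sources. Our proof of the energy inequality is the "be-the-leader" comparison of online learning [6], familiar from the analysis of dual averaging [11]. Following a trajectory until it next enters a good region is a standard way to turn a lower limit into a limit. It appears in trust-region theory [12, Chapter 4] and in the crossing arguments of [1, 2]. Direct, quantitative relatives are given in [5, 10].

### 1.2 Our Contributions

We prove Theorem 4.3 of [15] for all the games, loss distributions and step-sizes allowed there (Theorem 4.2). The simplification is to estimate the *distance* to the Nash set directly. The length of the path from the current action to its next visit near that set is bounded by the tail of a convergent series. We therefore never need to prove that the gap or the energy converges. We also write the energy as a difference of two squared distances, which reduces its analysis to a few lines.

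| | Original proof [15] | Vanishing energy [16] | This paper |
|---|---|---|---|
| Energy inequality | envelope theorem, convexity | Fenchel coupling estimates | nearest-point comparison |
| Probability | an expectation, a quoted lemma on random sequences | three martingale limit theorems | an expectation |
| Last iterate | successive gaps, the quoted lemma, compactness | recurrence, convergence of the energy | compactness, triangle inequality |
| Additional hypothesis | Lipschitz gradients | reciprocity | neither |

The whole proof consists of Lemma 3.2, Lemma 4.1 and Theorem 4.2, together with the non-expansiveness of projections (reproved in Appendix A). The energy function and the summability statement are those of [15], and we prove both from scratch. Section 5 and Appendices B and C contain complements that the main proof does not use.

## 2 Problem setup

### 2.1 Agents and Rewards

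There are $N$ agents. Agent $i$ has a nonempty compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$ and a continuous reward function $r_i$ on $\mathcal A=\prod_i\mathcal A_i\subset\mathbb R^d$. We write
$$v_i(a)=\nabla_{a_i}r_i(a),\qquad v=(v_1,\dots,v_N).$$
We assume only that $v$ is continuous, whereas [15] assumes that it is Lipschitz.

A profile $a^*$ is a *Nash equilibrium* if $r_i(a^*)\ge r_i(a_i,a^*_{-i})$ for all $i$ and all $a_i\in\mathcal A_i$. The set of equilibria is $\mathcal A^*$. Norms are Euclidean, and $\operatorname{dist}(a,\mathcal A^*)=\inf_{b\in\mathcal A^*}\|a-b\|$.

### 2.2 Feedback Loss

Let $I_i^{n+1}=1$ if agent $i$ receives its gradient from stage $n$, and $I_i^{n+1}=0$ otherwise. The vectors $I^1,I^2,\ldots\in\{0,1\}^N$ are independent and identically distributed, with $p_i=\mathbb E[I_i^n]>0$. The coordinates of a single vector may be dependent in any way. We write $\mathcal F_n=\sigma(I^1,\dots,I^n)$.

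### 2.3 Variational Stability

**Definition 2.1.** The game is *variationally stable* if $\mathcal A^*\neq\emptyset$ and, for all $a\in\mathcal A$ and $a^*\in\mathcal A^*$, we have $\langle v(a),a-a^*\rangle\le0$, with equality exactly when $a\in\mathcal A^*$.

From now on the game is variationally stable. We fix one equilibrium $a^*$ and define the *gap*
$$g(a)=\langle v(a),a^*-a\rangle .$$
The function $g$ is continuous and nonnegative on $\mathcal A$, and it is positive outside $\mathcal A^*$.

## 3 Algorithm and energy function

### 3.1 The Reweighted Update

Let $P(y)$ be the point of $\mathcal A$ nearest to $y$. Since $\mathcal A$ is a product, each agent computes its own block of $P$. The map $P$ is non-expansive, that is, $\|P(y')-P(y)\|\le\|y'-y\|$ (Lemma A.1).

Fix step-sizes $\gamma_n\ge0$ with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. ROGD starts from any point $Y^0=A^0$ at which the gradients are defined, and sets
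$$Y_i^{n+1}=Y_i^n+\gamma_{n+1}\frac{I_i^{n+1}}{p_i}\,v_i(A^n),\qquad A^{n+1}=P(Y^{n+1}).\tag{3.1}$$
Each $Y^n$ takes finitely many values, so every function of it is integrable. Put $G=\max_{a\in\mathcal A}\|v(a)\|/\min_ip_i$. Since $I^{n+1}$ is independent of $\mathcal F_n$, for all $n\ge1$ we have
$$\mathbb E[Y^{n+1}-Y^n\mid\mathcal F_n]=\gamma_{n+1}v(A^n),\qquad \|Y^{n+1}-Y^n\|\le G\gamma_{n+1}.\tag{3.2}$$
The expectation is computed agent by agent, so correlation between the losses plays no role.

### 3.2 Energy as a Difference of Squared Distances

**Definition 3.1.** The *energy* of a score $y\in\mathbb R^d$ is
$$L(y)=\|y-a^*\|^2-\|y-P(y)\|^2 .$$

**Lemma 3.2.** *For all $y,y'\in\mathbb R^d$, we have $L(y)\ge0$ and*
$$L(y')-L(y)\le2\langle y'-y,\,P(y)-a^*\rangle+2\|y'-y\|^2.\tag{3.3}$$

*Proof.* Put $a'=P(y')$. No point of $\mathcal A$ is closer to $y$ than $P(y)$. Comparing with $a^*$ gives $L(y)\ge0$. Comparing with $a'$ gives
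$$\begin{aligned}L(y')-L(y)&\le\big(\|y'-a^*\|^2-\|y'-a'\|^2\big)-\big(\|y-a^*\|^2-\|y-a'\|^2\big)\\&=2\langle y'-y,\,a'-a^*\rangle.\end{aligned}\tag{3.4}$$
Finally, $\langle y'-y,\,a'-P(y)\rangle\le\|y'-y\|^2$ because $P$ is non-expansive. ∎

*Remark 1.* Expanding the squares shows that $L$ is the energy of [15], and twice the Euclidean Fenchel coupling of [9, 16]. The inequality in [15] has coefficient $1$ on the last term of (3.3). That sharper constant is not needed for convergence.

## 4 Almost sure convergence to Nash equilibria

The argument has two steps. The first takes an expectation, and the second concerns a single trajectory.

### 4.1 Summing the Gaps

**Lemma 4.1.** *Almost surely, $\sum_{n\ge1}\gamma_{n+1}\,g(A^n)<\infty$.*

*Proof.* Apply (3.3) with $y=Y^n$ and $y'=Y^{n+1}$, and take expectations using (3.2):
$$\mathbb E L(Y^{n+1})-\mathbb E L(Y^n)\le-2\gamma_{n+1}\,\mathbb E g(A^n)+2G^2\gamma_{n+1}^2 .$$
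Sum over $n\ge1$. Since $L\ge0$ and $g\ge0$, monotone convergence gives
$$\mathbb E\sum_{n\ge1}\gamma_{n+1}\,g(A^n)\le\tfrac12\,\mathbb E L(Y^1)+G^2\sum_{n\ge1}\gamma_{n+1}^2<\infty .\qquad∎$$

### 4.2 Main Convergence Result

**Theorem 4.2.** *In a variationally stable game, for any positive probabilities $p_1,\dots,p_N$, the ROGD iterates satisfy $\operatorname{dist}(A^n,\mathcal A^*)\to0$ almost surely.*

*Proof.* Fix a trajectory on which the series of Lemma 4.1 converges, and fix $\varepsilon>0$. By continuity, there is $c>0$ such that $g\ge c$ on the compact set $\{a\in\mathcal A:\operatorname{dist}(a,\mathcal A^*)\ge\varepsilon\}$.

Given $n\ge1$, let $m\ge n$ be the first index with $\operatorname{dist}(A^m,\mathcal A^*)<\varepsilon$. It exists, since otherwise the series would be at least $c\sum_{k\ge n}\gamma_{k+1}=\infty$. We have $\|A^m-A^n\|\le\|Y^m-Y^n\|$, and $g(A^k)\ge c$ for $n\le k<m$. Hence, by (3.2),
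$$\operatorname{dist}(A^n,\mathcal A^*)\le\varepsilon+\|Y^m-Y^n\|\le\varepsilon+G\sum_{k=n}^{m-1}\gamma_{k+1}\le\varepsilon+\frac Gc\sum_{k\ge n}\gamma_{k+1}\,g(A^k).\tag{4.1}$$
The last sum is the tail of a convergent series, so $\limsup_n\operatorname{dist}(A^n,\mathcal A^*)\le\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

The two corollaries in [15] follow as they do there.

**Corollary 4.3.** *If all $p_i$ have the same value $p>0$, and in particular if no feedback is lost, then OGD without reweighting converges almost surely to $\mathcal A^*$.*

*Proof.* This algorithm is ROGD with step-sizes $p\gamma_n$. ∎

*Remark 2.* Our proof never claims that the energy tends to zero. The next result, proved in Appendix B, shows that this claim is false in general. An argument that passes through it therefore cannot yield Theorem 4.2 on all compact convex action sets.

**Proposition 4.4.** *There is a variationally stable game with a polynomial reward and a unique equilibrium $a^*$, and a run of ROGD without losses, such that $A^n\to a^*$ but $\inf_{n\ge1}L(Y^n)>0$.*

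## 5 Extension: Unbounded Noise and Unknown Loss Probabilities

Estimate (4.1) involves only the net displacement $Y^m-Y^n$. It therefore survives errors whose weighted series converges, an observation used for stochastic gradient descent in [2, 13]. This section, unlike the main proof, uses martingale convergence. The proofs are in Appendix C.

**Theorem 5.1.** *Suppose that, for $n\ge1$,*
$$A^n=P(Y^n),\qquad Y^{n+1}=Y^n+\gamma_{n+1}\big(v(A^n)+U^{n+1}+B^{n+1}\big),$$
*where $Y^n$, $U^n$ and $B^n$ are adapted to a filtration $(\mathcal F_n)$. Assume that $\mathbb E[U^{n+1}\mid\mathcal F_n]=0$, that $\sup_n\mathbb E\|U^n\|^2<\infty$, and that $\sum_n\gamma_n\|B^n\|<\infty$ almost surely. Then $\operatorname{dist}(A^n,\mathcal A^*)\to0$ almost surely.*

**Corollary 5.2.** *Almost sure convergence to $\mathcal A^*$ persists under either of the following changes to (3.1).*

1. *The gradient $v_i(A^n)$ is replaced by $v_i(A^n)+Z_i^{n+1}$. Here $\mathcal F_n$ includes the past noise, $I^{n+1}$ is independent of $\mathcal F_n$, $\mathbb E[Z^{n+1}\mid\mathcal F_n,I^{n+1}]=0$, and $\sup_n\mathbb E\|Z^n\|^2<\infty$.*
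2. *The probability $p_i$ is replaced by $\hat p_i^n=\big(1+\sum_{s=1}^nI_i^s\big)/(n+1)$, and $\sum_n\gamma_n/\sqrt n<\infty$.*

*Remark 3.* The corresponding results of [15], Theorems E.6 and 5.1, assert convergence in probability. The proof of the former also uses a uniform bound on second moments. The latter is stated for general $\sqrt n$-consistent estimators, while we treat the smoothed sample mean proposed there.

## 6 Concluding remarks

Convergence of ROGD rests on two facts: the weighted gaps are summable, and away from equilibrium they bound the length of each step. Lost feedback enters only through (3.2), so the same proof covers any unbiased, bounded gradient signal. Like the original theorem, ours gives convergence to the set $\mathcal A^*$ and does not assert convergence to a single equilibrium. Estimate (4.1) gives a rate whenever one can control both the growth of $g$ away from $\mathcal A^*$ and the tail of the series.

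## A Auxiliary results

Both results are standard. The second is used only in Appendix C.

**Lemma A.1.** *For all $y,y'\in\mathbb R^d$, $\|P(y')-P(y)\|\le\|y'-y\|$.*

*Proof.* Put $a=P(y)$ and $a'=P(y')$. Since $\mathcal A$ is convex, $t\mapsto\|y-a-t(a'-a)\|^2$ is minimized over $[0,1]$ at $t=0$. Hence $\langle y-a,a'-a\rangle\le0$, and likewise $\langle y'-a',a-a'\rangle\le0$. Adding these gives $\|a'-a\|^2\le\langle y'-y,a'-a\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2** ([14, Section 12.1], applied to each coordinate). *If $(D_n)$ is a martingale difference sequence in a Euclidean space and $\sum_n\mathbb E\|D_n\|^2<\infty$, then $\sum_nD_n$ converges almost surely.*

## B The energy need not vanish

*Proof of Proposition 4.4.* Take one agent with $p_1=1$, whose action set is the closed unit disc. Let $a^*=(1,0)$ and
$$r(a)=\tfrac12\|a+a^*\|^2-\tfrac14\|a-a^*\|^4 .$$
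The unique maximizer of $r$ on the disc is $a^*$. Moreover,
$$v(a)=a+a^*-\|a-a^*\|^2(a-a^*),\qquad g(a)=1-\|a\|^2+\|a-a^*\|^4,$$
so the game is variationally stable. Choose $\gamma_n=1/(n+1)$ and $Y^0=A^0=(0,1)$. Then $Y^1=(3/2,1/2)$, and $A^n\to a^*$ by Theorem 4.2.

Put $R_n=\|Y^n\|$, $L_n=L(Y^n)$ and $t_n=1+\sum_{k=1}^n\gamma_k$. If $\|a\|=1$ and $s=1-\langle a,a^*\rangle$, then $\langle v(a),a^*\rangle=2-s+2s^2\ge1$. By induction, for all $n\ge1$,
$$R_n\ge\langle Y^n,a^*\rangle\ge t_n\ge\tfrac32,\qquad A^n=Y^n/R_n .$$
It follows that
$$L_n=2R_n-2\langle Y^n,a^*\rangle=R_n\|A^n-a^*\|^2 .$$
In particular, $L_1=\sqrt{10}-3>0$, $L_n\le2R_n$ and $g(A^n)=L_n^2/R_n^2$.

Now apply (3.4) with $y'=Y^n$ and $y=Y^{n+1}$:
$$L_{n+1}\ge L_n-2\gamma_{n+1}g(A^n)=(1-\delta_n)L_n,\qquad\text{where}\quad\delta_n=\frac{2\gamma_{n+1}L_n}{R_n^2}\le\frac{4\gamma_{n+1}}{R_n}\le\frac89 .$$
By (3.3), $L_{n+1}\le L_n+2G^2\gamma_{n+1}^2$, so $(L_n)$ is bounded. Also,
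$$\sum_{n\ge1}\frac{\gamma_{n+1}}{R_n^2}\le\sum_{n\ge1}\frac{\gamma_n}{t_{n-1}t_n}=\sum_{n\ge1}\Big(\frac1{t_{n-1}}-\frac1{t_n}\Big)\le1 .$$
Thus $\sum_n\delta_n<\infty$, and $\inf_{n\ge1}L_n\ge L_1\prod_{n\ge1}(1-\delta_n)>0$. ∎

## C Proofs for the extension

*Proof of Theorem 5.1.* Put $\xi^n=U^n+B^n$, and recall that $\|v\|\le G$ on $\mathcal A$. We first check that the three series
$$\sum_n\gamma_{n+1}\xi^{n+1},\qquad\sum_n\gamma_{n+1}\langle\xi^{n+1},A^n-a^*\rangle,\qquad\sum_n\|Y^{n+1}-Y^n\|^2$$
converge almost surely. Since $\mathcal A$ is bounded, the contribution of $U$ to the first two converges by Lemma A.2, and the contribution of $B$ converges absolutely. The third is at most $3\sum_n\gamma_n^2\big(G^2+\|U^n\|^2+\|B^n\|^2\big)$. In this bound, the part involving $U$ has finite expectation, and the part involving $B$ is the sum of squares of a summable sequence.

Fix a trajectory on which all three series converge. By (3.3),
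$$\gamma_{n+1}g(A^n)\le\tfrac12\big(L(Y^n)-L(Y^{n+1})\big)+\gamma_{n+1}\langle\xi^{n+1},A^n-a^*\rangle+\|Y^{n+1}-Y^n\|^2 .$$
Summing and using $L\ge0$ gives $\sum_n\gamma_{n+1}g(A^n)<\infty$. Choose $\varepsilon$, $c$ and $m$ as in the proof of Theorem 4.2. Then
$$\operatorname{dist}(A^n,\mathcal A^*)\le\varepsilon+\|Y^m-Y^n\|\le\varepsilon+\frac Gc\sum_{k\ge n}\gamma_{k+1}g(A^k)+\sup_{\ell\ge n}\Big\|\sum_{k=n}^{\ell}\gamma_{k+1}\xi^{k+1}\Big\| .$$
The last two terms tend to zero by the Cauchy criterion, and $\varepsilon$ is arbitrary. ∎

*Proof of Corollary 5.2.* For the first case, apply Theorem 5.1 with $B=0$ and
$$U_i^{n+1}=\frac{I_i^{n+1}}{p_i}\big(v_i(A^n)+Z_i^{n+1}\big)-v_i(A^n).$$
This sequence has conditional mean zero and uniformly bounded second moments.

For the second case, take
$$U_i^{n+1}=\Big(\frac{I_i^{n+1}}{p_i}-1\Big)v_i(A^n),\qquad B_i^{n+1}=I_i^{n+1}\Big(\frac1{\hat p_i^n}-\frac1{p_i}\Big)v_i(A^n).$$
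Then $U$ is a bounded martingale difference sequence, and $\|B_i^{n+1}\|\le G\,|\hat p_i^n-p_i|/\hat p_i^n$. We have
$$\mathbb E(\hat p_i^n-p_i)^2=\frac{np_i(1-p_i)+(1-p_i)^2}{(n+1)^2}\le\frac1{n+1},$$
so $\mathbb E\sum_n\gamma_{n+1}|\hat p_i^n-p_i|\le\sum_n\gamma_{n+1}/\sqrt{n+1}<\infty$. The estimates $\hat p_i^n$ are positive and tend to $p_i>0$ almost surely by the strong law of large numbers, so $\inf_n\hat p_i^n>0$ almost surely. Hence $\sum_n\gamma_n\|B^n\|<\infty$ almost surely, and Theorem 5.1 applies. ∎
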